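\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\chol}{chol}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[Linearly Convergent SOS Basis Pursuit]{Sum of Squares Basis Pursuit\\ with a Linear Rate of Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ahmadi and Hall approximate a semidefinite program (SDP) by a sequence of linear programs (LPs) or second order cone programs (SOCPs) of fixed size, each posed over the diagonally dominant or scaled diagonally dominant matrices in a new basis. They prove that the bound improves strictly after a positive definite iterate, and leave convergence open. We keep their programs and change only the choice of basis. Strict improvement is retained, and on every strictly feasible, solvable SDP of order $n$ the bounds converge linearly to the optimal value. Accuracy $\epsilon$ takes $O(n^2\log(1/\epsilon))$ LPs or $O(n\log(1/\epsilon))$ SOCPs, with the data entering only inside the logarithm. Neither centering steps nor a feasible starting point are needed. Enlarging the LPs by an arbitrarily small fixed proportion gives them the rate of the SOCPs. We also prove two negative results. The original Cholesky rule can converge to a wrong value although every iterate is unique and positive definite. Moreover, in a black-box model, no rule for choosing the basis beats our bound on the number of infeasible programs by more than a constant factor.
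\end{abstract}

\maketitle

\section{Introduction}

Semidefinite and sum of squares (SOS) programs give strong bounds for many problems in polynomial optimization, combinatorics and control. It is natural to ask how much of this strength is available to someone who only solves linear or second order cone programs. Ahmadi and Majumdar \cite{AM} proposed replacing positive semidefinite matrices by diagonally dominant or scaled diagonally dominant ones, which turns an SDP into an LP or an SOCP. The resulting bound depends on the basis in which the matrices are written. Ahmadi and Hall \cite{AH} made an algorithm out of this dependence: solve the restricted program, take the Cholesky factor of its solution as the next basis, and repeat.

Their main theorem \cite[Theorem 3.1]{AH} says that a positive definite iterate which is not optimal is followed by a strictly better one. It does not say by how much, and they left open whether the bounds tend to the value of the SDP. Liao and Zheng \cite{LZ} extended strict improvement to block factor-width-two cones (see also \cite{Outer} for outer approximations with these cones). Convergent methods were obtained by Roig-Solvas and Sznaier \cite{RS} and by Kirschner and de Klerk \cite{KdK}. These are predictor--corrector interior point methods. They start from a strictly feasible point and interleave descent with steps that minimize a logarithmic barrier, in order to return to the central path. In this paper we show that the programs of \cite{AH} suffice on their own, provided the basis is chosen differently.

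A small example shows what the Cholesky rule overlooks. Suppose we minimize $C\cdot X$ over positive semidefinite matrices of trace one, where
$$C=\begin{pmatrix}1&2\\2&4\end{pmatrix}.$$
The optimal value is $0$, attained at a multiple of $uu^T$ with $u=(2,-1)^T$. The best diagonally dominant matrix is $\frac12(1,-1)^T(1,-1)$, with value $\frac12$. It has rank one, so its Cholesky factor generates a single ray and no further progress is made. However, the LP also returns a dual slack matrix, $Z=C-\frac12I$. Every better solution satisfies $Z\cdot X<0$, so $Z$ tells us where to look.

Our rule uses both solutions. The dual solution determines how the basis is stretched, and the primal solution determines how it is rotated. The stretch increases a determinant by a fixed factor at every step, which forces linear convergence. The rotation keeps the last solution feasible, which gives monotonicity and strict improvement. The update costs two eigenvalue decompositions of order $n$, and it does not read the data of the SDP.

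Measuring the progress of rescalings by a determinant is a known idea. We borrow it from the method of simplices of Yamnitsky and Levin \cite{YL} and from the projection and rescaling algorithms of Chubanov \cite{Chu}, Pe\~na and Soheili \cite{PS}, and Louren\c{c}o et al.\ \cite{LKMT}. What we add is that the dual slack of a single restricted program, though indefinite, always yields a good rescaling, and that this rescaling can be combined with monotonicity.

\subsection{Organization of this paper}
Section~\ref{sec:prelim} isolates the property of the two cones that we use. Section~\ref{sec:main} gives the new rule and the main result (Theorem~\ref{thm:main}), followed by versions for polynomials, for slightly larger LPs, and for outer approximations. Section~\ref{sec:stable} derives explicit iteration counts for the Lov\'asz theta number. Section~\ref{sec:limits} is about limitations. There we answer the convergence question of \cite{AH} in the negative (Theorem~\ref{thm:fail}) and prove a lower bound for black-box basis rules (Theorem~\ref{thm:lower}).

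\section{Preliminaries}\label{sec:prelim}

We write $S_n$ for the real symmetric $n\times n$ matrices, with $n\ge2$, and $P_n$ for the positive semidefinite (psd) ones. Positive definite is abbreviated pd. The inner product is $A\cdot B=\tr(AB)$, the Frobenius and spectral norms are $\|\cdot\|_F$ and $\|\cdot\|$, and $K^*$ is the dual of a cone $K$. For an $n\times n$ matrix $U$, let
$$K(U):=\{U^TQU \mid Q\in K\},\qquad\text{so that}\qquad K(U)^*=\{Z\mid UZU^T\in K^*\}.$$
For a pd matrix $X$, let
$$\Phi(X):=n\log\frac{\tr X}{n}-\log\det X.$$
This number lies between $0$ and $n\log(\lambda_{\max}(X)/\lambda_{\min}(X))$. All computations are in exact arithmetic.

\subsection{The DSOS and SDSOS cones}
A matrix $Q\in S_n$ is \emph{diagonally dominant} (dd) if $Q_{ii}\ge\sum_{j\ne i}|Q_{ij}|$ for each $i$. It is \emph{scaled diagonally dominant} (sdd) if $DQD$ is dd for some pd diagonal $D$. The cone $DD_n$ of dd matrices is generated by the $n^2$ matrices $uu^T$ with $u=e_i$ or $u=e_i\pm e_j$ \cite{BC}. The cone $SDD_n$ of sdd matrices is generated by all $uu^T$ where $u$ has at most two nonzero entries \cite{Boman}. Optimizing over $DD_n(U)$ is an LP, and optimizing over $SDD_n(U)$ is an SOCP. From the generators we read off
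\begin{align*}
DD_n^*&=\{Z\mid Z_{ii}\ge0,\ |Z_{ij}|\le\tfrac12(Z_{ii}+Z_{jj})\ \ \forall i,j\},\\
SDD_n^*&=\{Z\mid Z_{ii}\ge0,\ Z_{ij}^2\le Z_{ii}Z_{jj}\ \ \forall i,j\}.
\end{align*}

\begin{definition}
Let $\beta\ge1$. A closed convex cone $K\subseteq P_n$ is \emph{$\beta$-admissible} if it contains the nonnegative diagonal matrices and
$$\|Z\|_F\le\beta\tr Z\qquad\text{for all }Z\in K^*.$$
\end{definition}

Since $K=K^{**}$, such a cone contains the Frobenius ball of radius $1/\beta$ around $I$. Hence every pd diagonal matrix lies in its interior.

The next lemma is elementary. Closely related estimates are used in \cite{BDMS,WY} to compare the two dual cones with $P_n$.

\begin{lemma}\label{lem:adm}
The cone $DD_n$ is $\sqrt{(n+1)/2}$-admissible. Every closed convex cone $K$ with $SDD_n\subseteq K\subseteq P_n$ is $1$-admissible.
\end{lemma}

\begin{proof}
For $Z\in DD_n^*$,
$$\|Z\|_F^2\le\frac14\sum_{i,j}(Z_{ii}+Z_{jj})^2=\frac n2\sum_iZ_{ii}^2+\frac12(\tr Z)^2\le\frac{n+1}2(\tr Z)^2.$$
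For $Z\in K^*\subseteq SDD_n^*$, we have $\|Z\|_F^2\le\sum_{i,j}Z_{ii}Z_{jj}=(\tr Z)^2$.
\end{proof}

The second statement covers the cones used in \cite{LZ,KdK}. We also need a standard estimate from the theory of interior point methods (cf.\ \cite{NN}).

\begin{lemma}\label{lem:det}
Let $\beta\geq 1$, and let $Z\in S_n$ satisfy $0<\|Z\|_F\le\beta\tr Z$. Then $M=I+Z/((1+\beta)\|Z\|_F)$ is pd and $\log\det M\ge 3/(10\beta^2)$.
\end{lemma}

\begin{proof}
Put $u=1/(1+\beta)<1$. The eigenvalues $\lambda_i$ of $M-I$ satisfy $\sum_i\lambda_i^2=u^2$ and $\sum_i\lambda_i\ge u/\beta$. So $M$ is pd, and $\sum_i|\lambda_i|^p\le u^p$ for $p\ge2$. Expanding the logarithm,
$$\log\det M\ge\frac u\beta-\sum_{p\ge2}\frac{u^p}p=\frac1\beta-\log\Big(1+\frac1\beta\Big)=\frac1{\beta^2}\int_0^1\frac{s\,ds}{1+s/\beta}.$$
The integral is at least $1-\log2>3/10$.
\end{proof}

\section{Pursuing bases with dual information}\label{sec:main}

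Let $\mathcal A=\{X\in S_n\mid A_i\cdot X=b_i,\ i=1,\dots,m\}$. We study the SDP
\begin{equation}\label{eq:sdp}
SOS^*:=\min\{C\cdot X\mid X\in\mathcal A,\ X\succeq0\},
\end{equation}
and suppose that it has an optimal solution $X^*$.

\subsection{Inner approximations of the psd cone}\label{sec:inner}
Fix a $\beta$-admissible cone $K$ and let $U_0=I$. Program number $k$ is
\begin{equation}\label{eq:step}
v_k:=\min\{C\cdot X\mid X\in\mathcal A,\ X\in K(U_k)\},
\end{equation}
with $v_k=+\infty$ if it is infeasible. For $K=DD_n$ and $K=SDD_n$, these are exactly the LPs and SOCPs of \cite{AH}. As in that paper, we assume that a feasible program attains its minimum. This is automatic if $K$ is polyhedral, or if the optimal set of \eqref{eq:sdp} is bounded. We write $X_k=U_k^TQ_kU_k$, with $Q_k\in K$, for an optimal solution.

\begin{definition}
A \emph{certificate} for program $k$ is a nonzero matrix $Z_k\in K(U_k)^*$ such that $Z_k\cdot X\le0$ for all $X\in\mathcal A$ with $C\cdot X\le v_k$.
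\end{definition}

Certificates are part of a solver's ordinary output. Suppose that $v_k>SOS^*$. If $y$ is a dual solution of \eqref{eq:step} with $b^Ty=v_k$, then its slack $Z_k=C-\sum_iy_iA_i$ satisfies $Z_k\cdot X=C\cdot X-v_k$ on $\mathcal A$. It is nonzero because $Z_k\cdot X^*<0$, so it is a certificate. If \eqref{eq:step} is infeasible, a Farkas ray $Z_k=-\sum_iy_iA_i\in K(U_k)^*$ with $b^Ty>0$ is a certificate. For an LP one of these two always exists. The following lemma covers degenerate conic programs as well.

\begin{lemma}\label{lem:cert}
If $U_k$ is invertible and $v_k>SOS^*$, then a certificate exists.
\end{lemma}

\begin{proof}
The convex set $\mathcal L=\{X\in\mathcal A\mid C\cdot X\le v_k\}$ contains $X^*$. It misses the interior of $K(U_k)$, since a common point could be moved slightly towards $X^*$ to give a feasible point of \eqref{eq:step} with value below $v_k$. That interior is nonempty, so some $Z\ne0$ satisfies
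$$\sup_{X\in\mathcal L}Z\cdot X\le\inf_{X\in K(U_k)}Z\cdot X.$$
The infimum is finite and is taken over a cone, so it equals $0$.
\end{proof}

If there is no certificate, we have reached $SOS^*$. We then stop and regard the sequence as constant. Otherwise, we take any certificate and any optimal solution, and compute
\begin{equation}\label{eq:rule}
\begin{aligned}
M_k&=I+t_kU_kZ_kU_k^T,\qquad t_k=\frac1{(1+\beta)\|U_kZ_kU_k^T\|_F},\\
M_k^{1/2}Q_kM_k^{1/2}&=H_k\Lambda_kH_k^T\qquad(H_k\text{ orthogonal},\ \Lambda_k\text{ diagonal}),\\
U_{k+1}&=H_k^TM_k^{-1/2}U_k.
\end{aligned}
\end{equation}
If program $k$ is infeasible, we skip the second line and take $H_k=I$. By Lemma~\ref{lem:det}, $M_k$ is pd, so every $U_k$ is invertible. The rule \eqref{eq:rule} takes the place of the rule $U_{k+1}=\chol(X_k)$ of \cite{AH}.

\begin{theorem}\label{thm:main}
Let $K$ be $\beta$-admissible, let $\gamma=3/(10\beta^2)$, and let the bases be generated by \eqref{eq:rule}.
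\begin{enumerate}
\item[(i)] We have $SOS^*\le v_{k+1}\le v_k$ for all $k$. If $X_k$ is pd and $v_k>SOS^*$, then $v_{k+1}<v_k$.
\item[(ii)] For every pd matrix $X\in\mathcal A$, we have $v_k\le C\cdot X$ as soon as $k+1>\Phi(X)/\gamma$.
\item[(iii)] Suppose that $\mathcal A$ contains a pd matrix $X^\circ$, and put
$$\kappa=\frac{\max\{\tr X^*,\tr X^\circ\}}{n(\det X^\circ)^{1/n}}.$$
Then for every $k\ge\Phi(X^\circ)/\gamma$, program $k$ is feasible and
$$0\le v_k-SOS^*\le\kappa\,(C\cdot X^\circ-SOS^*)\,e^{-\gamma k/n}.$$
\end{enumerate}
In particular, the last factor is $\exp\big(-\frac{3k}{5n(n+1)}\big)$ for the LPs over $DD_n$, and $\exp\big(-\frac{3k}{10n}\big)$ for the SOCPs over $SDD_n$.
\end{theorem}

\begin{proof}
(i) The inclusion $K(U_k)\subseteq P_n$ gives $v_k\ge SOS^*$. If program $k$ is feasible, then \eqref{eq:rule} gives
$$U_{k+1}^T\Lambda_kU_{k+1}=U_k^TQ_kU_k=X_k.$$
The matrix $\Lambda_k$ is diagonal and nonnegative, so $X_k\in K(U_{k+1})$ and $v_{k+1}\le v_k$. If $X_k$ is pd, then so is $\Lambda_k$, and $X_k$ is interior to $K(U_{k+1})$. A short step from $X_k$ towards $X^*$ is then feasible for program $k+1$, and it lowers the objective if $v_k>SOS^*$.

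(ii) Let $W_k=U_k^{-1}U_k^{-T}$, a pd matrix with $W_0=I$. The orthogonal factor cancels in this product, and so
\begin{equation}\label{eq:W}
W_{j+1}=U_j^{-1}M_jU_j^{-T}=W_j+t_jZ_j.
\end{equation}
Suppose that $v_k>C\cdot X$. By (i), $v_j>C\cdot X\geq SOS^*$ for all $j\le k$. Hence the certificates $Z_0,\dots,Z_k$ exist and satisfy $Z_j\cdot X\le0$. The second expression in \eqref{eq:W} gives
$$W_{k+1}\cdot X\le\tr X.$$
The first expression, together with Lemma~\ref{lem:det}, gives
$$\det W_{k+1}=\prod_{j\le k}\det M_j\ge e^{\gamma(k+1)}.$$
Apply the arithmetic--geometric mean inequality to the eigenvalues of $X^{1/2}W_{k+1}X^{1/2}$:
$$e^{\gamma(k+1)}\det X\le\Big(\frac{W_{k+1}\cdot X}n\Big)^n\le\Big(\frac{\tr X}n\Big)^n.$$
Thus $\gamma(k+1)\le\Phi(X)$.

(iii) Let $\epsilon=\kappa e^{-\gamma k/n}$. Part (ii) applied to $X^\circ$ gives feasibility, and it proves the bound if $\epsilon\ge1$. If $\epsilon<1$, take $X=(1-\epsilon)X^*+\epsilon X^\circ\in\mathcal A$. Since $X\succeq\epsilon X^\circ$, we have $\det X\ge\epsilon^n\det X^\circ$, and therefore $\Phi(X)\le n\log(\kappa/\epsilon)=\gamma k$. By (ii),
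\[v_k\le C\cdot X=SOS^*+\epsilon\,(C\cdot X^\circ-SOS^*).\qedhere\]
\end{proof}

Part (i) is the conclusion of \cite[Theorem 3.1]{AH}, and its last step is their argument. The hypothesis of that theorem, a pd iterate, already supplies a matrix $X^\circ$. So (iii) applies to every SDP to which their theorem applies. The algorithm does not need to know $X^\circ$. It tolerates singular iterates, and it needs no Phase~I when the first program is infeasible.

For the SOCPs, the departure from \cite{AH} is smaller than it looks. If $X_k$ is pd, then $U'=\Lambda_k^{1/2}U_{k+1}$ satisfies $U'^TU'=X_k$ and $SDD_n(U')=SDD_n(U_{k+1})$. Thus the new rule amounts to multiplying $\chol(X_k)$ on the left by a suitable orthogonal matrix.

The proof also yields a stopping test. If $Z_0,\dots,Z_k$ are optimal dual slacks, then \eqref{eq:W} gives
$$0\le W_{k+1}\cdot X^*=\tr X^*-\sum_{j\le k}t_j(v_j-SOS^*).$$
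Hence $v_k-SOS^*\le\tr X^*/\sum_{j\le k}t_j$, which can be evaluated from any bound on $\tr X^*$.

\subsection{Inner approximations of the SOS cone}
Let $z(x)$ be a vector of $N$ monomials. An SOS program in the basis $z(x)$ is an SDP in the Gram matrix, which has order $N$. Program \eqref{eq:step} then asks for a polynomial with a dd or sdd Gram matrix in the basis $U_kz(x)$. Suppose that the SOS optimum is attained and that some feasible polynomial has a pd Gram matrix. By Theorem~\ref{thm:main}, the error bound is halved every $O(N^2)$ LPs or every $O(N)$ SOCPs.

Both hypotheses hold for the standard bound on the minimum of a form $p$ of degree $2d$ over the sphere,
$$\max\Big\{\lambda\ \Big|\ p(x)-\lambda\Big(\sum_ix_i^2\Big)^d\text{ is a sum of squares}\Big\}.$$
Indeed, $(\sum_ix_i^2)^d$ has a pd diagonal Gram matrix, the feasible $\lambda$ are bounded above, and the SOS cone is closed. Up to scaling, the homogenized partition program of \cite[Section 5]{AH} has this form. So every partition instance refuted by that SOS program is refuted by our LP sequence after finitely many steps.

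\subsection{A few more extreme rays}
The LP bound in Theorem~\ref{thm:main} is weaker than the SOCP bound by a factor of order $n$. The loss comes from matrices in $DD_n^*$ whose trace is concentrated on a few diagonal entries. It can be removed by using a slightly redundant system of vectors in place of a basis. The systems we need are the numerically erasure-robust frames of Fickus and Mixon \cite{FM}, and we use the same Gaussian construction.

\begin{theorem}\label{thm:frame}
For every $\eta>0$ there is a constant $\beta(\eta)$ such that, for every $n$, some $\beta(\eta)$-admissible cone in $S_n$ is generated by at most $\lceil(1+\eta)n\rceil^2+n$ rank-one matrices. With this cone, the programs \eqref{eq:step} are LPs, and the error bound of Theorem~\ref{thm:main} is halved every $O_\eta(n)$ steps.
\end{theorem}

\begin{proof}
Let $N=\lceil(1+\eta)n\rceil\le(2+\eta)n$ and $\mu=(\sqrt{1+\eta}-1)/3$. Choose $\delta\in(0,1)$, depending only on $\eta$, such that
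$$\sqrt{(1-\delta)(1+\eta)}\ge1+2\mu,\qquad(2+\eta)\,\delta\log(e/\delta)\le\mu^2/4.$$
For an $r\times n$ matrix with independent standard normal entries and $r\ge n$, each of the events $\sigma_{\min}<\sqrt r-\sqrt n-t$ and $\sigma_{\max}>\sqrt r+\sqrt n+t$ has probability at most $e^{-t^2/2}$ \cite[Theorem II.13]{DS}.

Let $G$ be such a matrix of size $N\times n$, and take $t=\mu\sqrt n$. There are at most $(e/\delta)^{\delta N}\le e^{\mu^2n/4}$ sets $J$ of $N-\lfloor\delta N\rfloor$ rows. So, with probability at least $1-2e^{-\mu^2n/4}$,
$$\|G\|\le(\sqrt{2+\eta}+1+\mu)\sqrt n\qquad\text{and}\qquad\sigma_{\min}(G_J)\ge\mu\sqrt n\ \text{ for all such }J.$$
On this event, $F=G(G^TG)^{-1/2}$ satisfies $F^TF=I$ and $\sigma_{\min}(F_J)\ge\rho$, where $\rho=\mu/(\sqrt{2+\eta}+1+\mu)$. Define
$$K=\{F^TQF+D\mid Q\in DD_N,\ D\text{ diagonal and nonnegative}\}.$$
This cone is generated by $N^2+n$ matrices of rank at most one.

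If $Z\in K^*$, then $FZF^T$ lies in $DD_N^*$ and has trace $\tr Z$. Let $J$ omit the indices of its $\lfloor\delta N\rfloor$ largest diagonal entries. The remaining diagonal entries are at most $\tr Z/(\delta N)$. By the description of $DD_N^*$, this number bounds the absolute value of every entry of $F_JZF_J^T$. Hence
$$\rho^2\|Z\|_F\le\|F_JZF_J^T\|_F\le\tr Z/\delta,$$
and $K$ is $(\rho^2\delta)^{-1}$-admissible. For the finitely many $n$ at which the probability bound is below $1/2$, use $K=DD_n$ and increase $\beta(\eta)$ if necessary.
\end{proof}

The matrix $F$ is drawn once, independently of the SDP. We have not tried to optimize $\beta(\eta)$, and the value given by this proof is large.

\subsection{Outer approximations of the psd cone}
The lower bounds on $SOS^*$ in \cite[Section 3.4]{AH} come from the programs
\begin{equation}\label{eq:outer}
\max\Big\{b^Ty\ \Big|\ C-\sum_iy_iA_i\in K(U_k)\Big\},
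\end{equation}
whose duals relax $X\succeq0$ to $X\in K(U_k)^*$. The matrix $Y=C-\sum_iy_iA_i$ ranges over an affine space, and $b^Ty=C\cdot X^*-X^*\cdot Y$ is an affine function of it. So \eqref{eq:outer} is an instance of \eqref{eq:step}. Suppose that the dual of \eqref{eq:sdp} is strictly feasible and attains its optimum. Its value is then $SOS^*$, and Theorem~\ref{thm:main} shows that under \eqref{eq:rule} the values of \eqref{eq:outer} increase to $SOS^*$ at the same linear rates.

\begin{remark}
Dual solutions are also used by column generation \cite{ADH} and by the related cutting plane methods \cite{BCW}. Those methods add variables or constraints as they go, whereas the programs \eqref{eq:step} keep their size. Our bounds count these programs. We make no claim that the total running time is lower than that of an interior point method applied to \eqref{eq:sdp}.
\end{remark}

\section{The maximum stable set problem}\label{sec:stable}

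Let $G=(V,E)$ be a graph on $n$ vertices, and let $J$ be the all-ones matrix. The stability number $\alpha(G)$ is bounded above by the Lov\'asz number \cite{Lov}
$$\vartheta(G)=\min\{y\mid yI+Y-J\succeq0,\ Y\in S_n,\ Y_{ij}=0\text{ unless }\{i,j\}\in E\}.$$
Ahmadi and Hall observed numerically that their bounds approach $\vartheta(G)$. For the rule \eqref{eq:rule} this can be proved, uniformly over all graphs. Let $v_k$ be the value of the program above with the psd constraint replaced by $yI+Y-J\in K(U_k)$.

\begin{corollary}
For every graph and every $\epsilon\in(0,1]$, we have $\vartheta(G)\le v_k\le\vartheta(G)+\epsilon$ once
$$k\ge\tfrac53\,n(n+1)\log\frac n\epsilon\quad(K=DD_n),\qquad k\ge\tfrac{10}3\,n\log\frac n\epsilon\quad(K=SDD_n).$$
With the cone of Theorem~\ref{thm:frame}, $O_\eta(n\log(n/\epsilon))$ LPs suffice.
\end{corollary}

\begin{proof}
Use $X=yI+Y-J$ as the variable, so that $y=1+\tr X/n$. If $X^*$ is optimal, then $X=X^*+\epsilon I$ is feasible with value $\vartheta(G)+\epsilon$. It has $\det X\ge\epsilon^n$ and $\tr X/n=\vartheta(G)-1+\epsilon\le n$. Hence $\Phi(X)\le n\log(n/\epsilon)$, and Theorem~\ref{thm:main}(ii) applies.
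\end{proof}

For a perfect graph, $\alpha(G)=\vartheta(G)$. Its stability number is therefore found by solving $O(n\log n)$ LPs with $O(n^2)$ variables and constraints each, and rounding down.

\section{Limitations of basis pursuit}\label{sec:limits}

\subsection{Failure of the Cholesky rule with positive definite iterates}
That rescaling by the last solution need not lead to the optimum is stated in \cite{KdK}, following \cite{RS}. With singular iterates this is easy to see, as in our introduction. We are not aware of an earlier proof in the setting of \cite[Theorem 3.1]{AH}, where all iterates are pd and every step is a strict improvement. The next result shows that a change of rule is necessary even there.

\begin{theorem}\label{thm:fail}
There is a strictly feasible SDP of order $7$, with $SOS^*=-1$, on which the rule $U_0=I$, $U_{k+1}=\chol(X_k)$ behaves as follows for both $K=DD_7$ and $K=SDD_7$. Every program \eqref{eq:step} has a unique optimal solution, this solution is pd, and $v_k=\frac12\,4^{-k}$. In particular, $\lim_k v_k=0>SOS^*$.
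\end{theorem}

\begin{proof}
Let $p=1+1/\sqrt2$ and $q=1-1/\sqrt2$, so that $p+q=2$ and $pq=\frac12$. Set
$$a=(1,-p,-q)^T,\quad w=(0,p,q)^T,\quad f=(0,1,1)^T,\quad E=\diag(0,1,1),$$
and define
\begin{align*}
G(x,y)&=aa^T+x(aw^T+wa^T)+y(ww^T+E),\\
H(x,y,s)&=\begin{pmatrix}G(x,y)+sff^T&sff^T\\ sff^T&G(x,y)+sff^T\end{pmatrix}.
\end{align*}
The SDP is
$$\min\{2y-s\mid X(x,y,s):=H(x,y,s)\oplus(1-s)\succeq0\}.$$
The parametrization is affine and injective, and $X_{11}=1$, so this is of the form \eqref{eq:sdp}. It is strictly feasible because $X(1,1,0)=I$.

At a feasible point we have $s\le1$. Testing $H$ on the vector $(u,-u)$ with $u=(0,q,-p)$ gives $y\ge0$. Since $(0,0,1)$ is feasible, $SOS^*=-1$.

\emph{One step.} We claim that $(\frac12,\frac14,0)$ is the unique minimizer of $2y-s$ subject to $H(x,y,s)$ being sdd, and that $H$ is dd at this point. The second assertion follows from
\begin{align*}
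G(\tfrac12,\tfrac14)={}&\tfrac p2(e_1-e_2)(e_1-e_2)^T+\tfrac q2(e_1-e_3)(e_1-e_3)^T\\
&+\tfrac18(e_2+e_3)(e_2+e_3)^T.
\end{align*}
For the first, let
$$\Sigma=\begin{pmatrix}1&1&1\\1&1&-1\\1&-1&1\end{pmatrix},\qquad Z_\pm=\begin{pmatrix}\Sigma&\pm ff^T\\ \pm ff^T&\Sigma\end{pmatrix}.$$
The matrices $Z_\pm$ have unit diagonal and entries in $[-1,1]$, so they lie in $SDD_6^*$. We compute
$$a^T\Sigma a=-1,\qquad a^T\Sigma w=f^T\Sigma f=0,\qquad w^T\Sigma w=\Sigma\cdot E=2.$$
Hence $\Sigma\cdot G=4y-1$ and $Z_\pm\cdot H=8y-2\pm8s$. If $H$ is sdd, it follows that $y\ge\frac14+|s|$, and so $2y-s\ge\frac12+|s|$. A minimizer therefore has $s=0$ and $y=\frac14$.

At a minimizer, $G$ is sdd and $\Sigma\cdot G=0$. Write $G$ as a sum of matrices $uu^T$, where each $u$ has at most two nonzero entries. Each term must have $u^T\Sigma u=0$, so $u$ is a multiple of $e_1-e_2$, $e_1-e_3$ or $e_2+e_3$. In all three cases the first row of $uu^T$ sums to zero. The first row of $G$ sums to $2x-1$, so $x=\frac12$. This proves the claim.

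\emph{All steps.} Let
$$T=\begin{pmatrix}1&-p/2&-q/2\\0&1/2&0\\0&0&1/2\end{pmatrix}.$$
Then $T^Ta=a$, $T^Tw=w/2$, $T^Tf=f/2$ and $T^TET=E/4$. It follows that $T^TG(x,y)T=G(x/2,y/4)$, and in particular $G(\frac12,\frac14)=T^TT$.

Suppose that $U_k=T^k\oplus T^k\oplus1$, as is the case for $k=0$. Then
$$X(x,y,s)=U_k^T\big(H(2^kx,4^ky,4^ks)\oplus(1-s)\big)U_k.$$
By the claim, for either cone the unique solution of program $k$ is $(2^{-k-1},4^{-k-1},0)$. Its value is $\frac12\,4^{-k}$, and
$$X_k=U_k^T(T^TT\oplus T^TT\oplus1)U_k.$$
This matrix is pd. Its Cholesky factor is $T^{k+1}\oplus T^{k+1}\oplus1$, since the latter is upper triangular with positive diagonal. This completes the induction.
\end{proof}

\subsection{A lower bound for black-box rules}
We now ask whether a different rule could improve on Theorem~\ref{thm:main}(ii). Some restriction is needed, since a rule with full access to the data could solve the SDP first and then diagonalize $X^*$. We consider rules which, like \eqref{eq:rule} and the Cholesky rule, learn about the instance only from the solver.

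It is enough to take $C=0$ and $\mathcal A=\{B\}$, where $B$ is an unknown pd matrix. Program $j$ is feasible exactly when $B\in K(U_j)$. If it is infeasible, the solver returns a Farkas certificate of its choice, namely a matrix $Z_j\in K(U_j)^*$ with $Z_j\cdot B<0$, together with the number $Z_j\cdot B$. A \emph{black-box rule} is any deterministic procedure that selects the $n\times n$ matrix $U_j$ from the earlier answers.

By Theorem~\ref{thm:main}(ii), the rule \eqref{eq:rule} meets at most $\frac53(n+1)\Phi(B)$ infeasible LPs, or at most $\frac{10}3\Phi(B)$ infeasible SOCPs, whichever certificates are returned. Both bounds are optimal up to a constant factor. The proof uses a resisting oracle in the sense of \cite{NY}.

\begin{theorem}\label{thm:lower}
There is an absolute constant $n_0$ such that the following holds for $n\ge n_0$, for $1\le k\le n(n-1)/16$, and for $K\in\{DD_n,SDD_n\}$. For every black-box rule, there are a pd matrix $B$ and valid solver answers such that the first $k$ programs are infeasible and
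$$k\ge\frac n{32}\,\Phi(B)\quad(K=DD_n),\qquad k\ge\frac1{16}\,\Phi(B)\quad(K=SDD_n).$$
\end{theorem}

\begin{proof}
Let $c=32/n$ for $DD_n$ and $c=16$ for $SDD_n$. Put $\psi(B)=\tr B-\log\det B-n$, and note that $\Phi\le\psi$. We construct pd matrices $B_0=I,B_1,\dots,B_k$, and answer query $j$ with $Z_j$ and $Z_j\cdot B_{j+1}$. We will ensure that $Z_j\in K(U_j)^*$ and
\begin{equation}\label{eq:inv}
Z_j\cdot B_{j+1}<0,\quad Z_h\cdot B_{j+1}=Z_h\cdot B_j\ \ (h<j),\quad\psi(B_{j+1})\le\psi(B_j)+c.
\end{equation}
All answers are then valid for $B=B_k$, and $\Phi(B)\le ck$, as required.

Write $U=U_j$. If $U$ is singular, take $Z_j=-zz^T$ with $0\ne z\in\ker U$. If $U$ is invertible and $B_j\notin K(U)$, take any $Z_j\in K(U)^*$ with $Z_j\cdot B_j<0$. In both cases let $B_{j+1}=B_j$. It remains to treat the case where $B_j=U^TQU$ with $Q\in K$ pd.

\emph{Directions that are still free.} Let $\Delta=\diag(\sqrt{Q_{11}},\dots,\sqrt{Q_{nn}})$ and $R=B_j^{1/2}U^{-1}\Delta^{-1}$. Then $R^TR=\Delta^{-1}Q\Delta^{-1}$ is sdd with unit diagonal. The matrix $2I-R^TR$ differs from it only in the signs of off-diagonal entries, so it is sdd and hence psd. Thus the columns $r_i$ of $R$ are unit vectors, and $\|R\|^2\le2$.

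For $i<l$, put $G_{il}=r_ir_l^T+r_lr_i^T$. Then $\|G_{il}\|_F^2\ge2$, and for every $Y\in S_n$,
\begin{equation}\label{eq:bessel}
\sum_{i<l}(Y\cdot G_{il})^2\le2\|R^TYR\|_F^2\le8\|Y\|_F^2.
\end{equation}
Let $L\subseteq S_n$ be the orthogonal complement of the matrices $B_j-I$ and $B_j^{1/2}Z_hB_j^{1/2}$, $h<j$. Its codimension is at most $k$. Let $\Pi$ be the orthogonal projection onto $L$, and let $F_{il}=\Pi G_{il}$. Summing \eqref{eq:bessel} over an orthonormal basis of $L^\perp$ gives
\begin{equation}\label{eq:mass}
\sum_{i<l}\|F_{il}\|_F^2\ge n(n-1)-8k\ge\tfrac12n(n-1).
\end{equation}

We will find a nonzero nonnegative diagonal matrix $N_0$ and a symmetric matrix $N_1$ such that $F:=\Pi(RN_1R^T)$ is nonzero and, with $D:=2(\tr N_0)F/\|F\|_F^2$,
\begin{equation}\label{eq:goal}
\Delta^{-1}(N_0\pm N_1)\Delta^{-1}\in K^*,\qquad\|D\|_F^2\le c,\qquad\|D\|\le\tfrac12.
\end{equation}

\emph{Why this suffices.} Replacing $N_1$ by $-N_1$ if necessary, assume that $\tr(RN_1R^T)\le0$. Set
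$$Z_j=U^{-1}\Delta^{-1}(N_0+N_1)\Delta^{-1}U^{-T},\qquad B_{j+1}=B_j^{1/2}(I-D)B_j^{1/2}.$$
Then $Z_j\in K(U)^*$ and $B_{j+1}$ is pd. We have $\tr(RN_0R^T)=\tr N_0$ and $D\cdot RN_1R^T=2\tr N_0$, so
$$Z_j\cdot B_{j+1}=(I-D)\cdot R(N_0+N_1)R^T\le\tfrac32\tr N_0-2\tr N_0<0.$$
Since $D\in L$, the earlier answers are unchanged, and $D\cdot B_j=\tr D$. Therefore
$$\psi(B_{j+1})-\psi(B_j)=-\tr D-\log\det(I-D)\le\|D\|_F^2\le c,$$
where we used $-t-\log(1-t)\le t^2$ for $|t|\le\frac12$. This proves \eqref{eq:inv}.

\emph{The cone $DD_n$.} Relabel the indices so that $Q_{11}\le\dots\le Q_{nn}$. By \eqref{eq:mass}, some $i$ has $\sum_{l>i}\|F_{il}\|_F^2\ge n/2$. Averaging over signs, we find $\sigma_l\in\{\pm1\}$ for which $F=\sum_{l>i}\sigma_lF_{il}$ has $\|F\|_F^2\ge n/2$. Take
$$N_0=2e_ie_i^T,\qquad N_1=\sum_{l>i}\sigma_l(e_ie_l^T+e_le_i^T).$$
The first condition in \eqref{eq:goal} holds because $(Q_{ii}Q_{ll})^{-1/2}\le1/Q_{ii}$ for $l>i$. Moreover $\|D\|_F^2=16/\|F\|_F^2\le32/n$, which gives the other two conditions for $n\ge128$.

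\emph{The cone $SDD_n$.} Take $N_0=I$ and $N_1=\sum_{i<l}\sigma_{il}(e_ie_l^T+e_le_i^T)$, so that $F=\sum_{i<l}\sigma_{il}F_{il}$. The first condition in \eqref{eq:goal} holds for all signs $\sigma_{il}$. Choose them independently and uniformly at random.

Let $V=\sum_{i<l}F_{il}^2$. For a unit vector $u$, put $Y_h=\frac12(e_hu^T+ue_h^T)$. By \eqref{eq:bessel},
$$u^TVu=\sum_{h=1}^n\sum_{i<l}(\Pi Y_h\cdot G_{il})^2\le8n.$$
In the expansion of $\mathbb E\tr F^4$, only terms with paired signs survive. Since $\tr(YY'YY')\le\tr(Y^2Y'^2)$ for symmetric $Y$ and $Y'$, we get $\mathbb E\tr F^4\le3\tr V^2\le192n^3$. Together with \eqref{eq:mass}, this gives, for $n\ge9$,
$$\mathbb E\Big[\|F\|_F^2-\frac{\tr F^4}{1000n}\Big]\ge\frac{n^2}4.$$
So there are signs for which $\|F\|_F^2\ge n^2/4$ and $\|F\|^4\le1000n\|F\|_F^2$. For these signs,
$$\|D\|_F^2=\frac{4n^2}{\|F\|_F^2}\le16,\qquad\|D\|^4\le\frac{16000\,n^5}{\|F\|_F^6}=O(1/n).$$
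Thus \eqref{eq:goal} holds for all large $n$.
\end{proof}

The gap of order $n$ between the LPs and the SOCPs is therefore a feature of the cone $DD_n$ in this model. Theorem~\ref{thm:frame} closes the gap by changing the cone.

\subsection{Open problems}
Theorem~\ref{thm:lower} concerns part (ii) of Theorem~\ref{thm:main}, with certificates chosen adversarially. It says nothing about the asymptotic rate on a fixed instance.

\smallskip\noindent\emph{Open Problem 1.} Is there a rule, of cost comparable to \eqref{eq:rule}, under which the programs \eqref{eq:step} converge superlinearly on nondegenerate, strictly complementary SDPs?

\smallskip\noindent\emph{Open Problem 2.} Find an explicit $O(1)$-admissible cone generated by $O(n^2)$ rank-one matrices.

\end{document}
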